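# Randomizing the exposure limits mediator–outcome confounding in the Baron–Kenny approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing the exposure is usually thought to leave mediator–outcome confounding unrestricted. In the sensitivity analysis of Zhang and Ding (2022) for the Baron–Kenny approach, randomization sets one partial correlation to zero, the other two remain free, and the bias can be arbitrarily large. However, randomization makes a confounder independent of the exposure, which is stronger than zero correlation. We determine what independence adds. For every distribution of the observables, we derive the exact range of the sensitivity parameters and the exact set of Baron–Kenny coefficients that adjustment for pretreatment variables can produce. With one mediator and a noisy outcome, the direct and indirect effects are bounded without any sensitivity parameter, unless the data are compatible with a constant nonzero effect of the exposure on the mediator. We give a necessary and sufficient condition for finite bounds with multiple mediators. None of these results requires a bounded outcome. When the outcome model is correctly specified, we obtain further bounds on the natural indirect effect that need no model for the mediator.

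**Keywords**: causal inference; convex order; indirect effect; omitted-variable bias; partial identification; Wasserstein barycenter

## 1. Introduction

### 1.1 Baron–Kenny approach in randomized experiments

Many experiments randomize an exposure $a$ and then record mediators $m$ and an outcome $y$. The approach of Baron and Kenny (1986) splits the total effect into direct and indirect effects by regressions that adjust for covariates $c$. Because $m$ is not randomized, an unmeasured pretreatment variable $u$ can bias the split.

Zhang and Ding (2022), extending Cinelli and Hazlett (2020), express this bias through the partial correlations $R_{a\sim u\mid c}$, $R_{m\sim u\mid a,c}$ and $R_{y\sim u\mid a,m,c}$. They prove that these parameters vary freely given the observables, and they handle a randomized exposure by setting $R_{a\sim u\mid c}=0$. The resulting bound diverges as $u$ explains more of the mediator. The formula of Imai et al. (2010) diverges in the same way.

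The confounder in their sharpness proof is a linear combination of regression residuals and noise. When $R_{a\sim u\mid c}=0$ it is uncorrelated with $a$, but its distribution can differ between the arms. In that case it cannot be a pretreatment variable in an experiment. This raises the question of this paper: *which values of the sensitivity parameters, and which biases, are possible for a confounder that is independent of the exposure?*

Two lines of earlier work are related. The first bounds natural effects nonparametrically. It relies on a bounded outcome (Sjölander, 2009) or on sensitivity parameters (Ding and VanderWeele, 2016; Sjölander and Waernbaum, 2024; Ohnishi and Li, 2026). The second obtains point identification from additional structure. Small (2012) uses exposure–covariate interactions as instruments. Closest to our setting, Fulcher et al. (2019) use unequal mediator variances across arms, as in Lewbel (2012). They assume a correct additive outcome model and no interaction between $a$ and $u$ in the mediator model. Our main results use neither assumption, and Section 4 uses only the first.

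### 1.2 Our contributions

First, we find the exact range of $(R_{m\sim u\mid a,c},R_{y\sim u\mid a,m,c})$ under randomization. It is the full range of Zhang and Ding (2022) if and only if the data are compatible with constant effects of the exposure on the mediators and the outcome.

Second, we characterize all attainable biases, with or without restrictions on the strength of confounding. The mediator and the confounder can have any dimension. We also determine when the direct and indirect effects are bounded by randomization alone.

Third, we show when independence can change the robustness value. In a balanced two-arm experiment without covariates, a robustness value of at most $0.29$ never changes. A value of $0.30$ can belong to an indirect effect that no pretreatment confounder explains away.

Fourth, we bound the natural indirect effect under a correct outcome model. For two arms with normal residuals, the sharp bounds have a closed form.

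Our tools come from optimal transport and the theory of convex order, and we credit them where they appear. To our knowledge, the resulting restrictions on mediator–outcome confounding are new.

### 1.3 Overview for practitioners

Consider one mediator and two arms with assignment probabilities $\pi_0$ and $\pi_1$. Let $s_t^2$ be the mean squared residual of the mediator regression in arm $t$, and let $s^2=\pi_0s_0^2+\pi_1s_1^2$. Let $\sigma^2$ be the residual variance of the outcome regression. Our results have the following simple, conservative consequences.

- **(P1)** No set of pretreatment variables explains, linearly, more than the fraction $(\pi_0s_0+\pi_1s_1)^2/s^2$ of the residual variance of the mediator.
- **(P2)** If $R^2_{y\sim u\mid a,m,c}\le\rho_y$, adjusting for $u$ changes the coefficient of the mediator by at most $\sigma\rho_y^{1/2}/\{(\pi_0\pi_1)^{1/2}|s_1-s_0|\}$.
- **(P3)** If, in addition, the conditional mean of the outcome is linear both with and without $u$, the change is at most $\sigma\rho_y^{1/2}/(\max_ts_t^2-s^2)^{1/2}$.

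The choice $\rho_y=1$ is always valid.

### 1.4 Notation and definitions

All variables have finite second moments. The exposure takes finitely many real values $t$, at least two, with probabilities $\pi_t>0$. It is independent of $c$, which includes the constant $1$ and has $E(cc^\top)$ invertible. The outcome is a scalar and $m\in\mathbb R^p$.

A subscript $\perp$ denotes a population least squares residual. Write

$$x=m_{\perp a,c},\qquad \varepsilon=y_{\perp a,m,c},\qquad \Sigma=\mathrm{cov}(x),\qquad \sigma^2=\mathrm{var}(\varepsilon),\qquad \|v\|_\Sigma^2=v^\top\Sigma v.$$

We assume that $\Sigma$ is invertible and $\sigma>0$. We say that an unmeasured variable *exists* if some joint distribution with the observed marginal has the stated properties.

**Definition 1.** A random vector $u$ is *balanced* if $a$ is independent of $(c,u)$. It is *admissible* if it is balanced and the covariance matrix of $(a,m,u)_{\perp c}$ is invertible.

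Every pretreatment variable is balanced. The invertibility condition makes the regressions below well defined.

## 2. Range of the $R$ parameters under randomization

Section 2.1 reviews the bound based on zero correlation. Section 2.2 introduces the quantity through which independence enters, and Section 2.3 gives the exact range of the parameters.

### 2.1 Review of Zhang and Ding (2022)'s bound

The short and long least squares regressions of the outcome are

$$y=\tilde\theta_1a+\tilde\theta_2^\top c+\tilde\theta_3^\top m+\varepsilon,\qquad
y=\theta_1a+\theta_2^\top c+\theta_3^\top m+\theta_4^\top u+y_{\perp a,m,c,u}.$$

As in their paper, neither regression is assumed to be a correct model. Let $\beta$ be the coefficient of $a$ in the regression of $m$ on $(a,c)$. Adjusting for a balanced $u$ changes neither $\beta$ nor the total effect. In terms of the *bias* $\delta=\tilde\theta_3-\theta_3$, the indirect and direct effects are therefore

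$$\theta_3^\top\beta=\tilde\theta_3^\top\beta-\delta^\top\beta,\qquad \theta_1=\tilde\theta_1+\delta^\top\beta. \tag{1}$$

We abbreviate the two remaining sensitivity parameters as

$$R_m=\Sigma^{-1/2}\mathrm{cov}(x,u)\,\mathrm{cov}(u_{\perp a,c})^{-1/2},\qquad
R_y=\sigma^{-1}\mathrm{cov}(\varepsilon,u)\,\mathrm{cov}(u_{\perp a,m,c})^{-1/2}.$$

The spectral norm $\|R_m\|_2$ is the largest canonical correlation between $x$ and $u_{\perp a,c}$. We write $r=\|R_y\|_2^2$ for the partial $R^2$ of $y$ on $u$ given $(a,m,c)$. Under $R_{a\sim u\mid c}=0$, $\|R_m\|_2^2\le\rho_m$ and $r\le\rho_y$, their results give the range

$$\|\delta\|_\Sigma^2\le\sigma^2\rho_y\rho_m/(1-\rho_m). \tag{2}$$

Their robustness value for a point estimate is the smallest $\rho=\rho_m=\rho_y$ at which the effect can be zero. For any $\rho_y>0$, the region (2) grows to $\mathbb R^p$ as $\rho_m\to1$.

### 2.2 Measuring the variation that no pretreatment variable can explain

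**Definition 2.** Let $V$ be a scalar function of the observables. Let $Q_{t,c}$ be its quantile function given $a=t$ and $c$, and let $\bar Q_c=\sum_t\pi_tQ_{t,c}$. Define

$$W(V)=E\int_0^1\sum_t\pi_t\{Q_{t,c}(s)-\bar Q_c(s)\}^2\,ds.$$

Here $\bar Q_c$ is the quantile function of the Wasserstein barycenter of the arms (Agueh and Carlier, 2011). The next lemma is a conditional version of a known result on fair regression (Chzhen et al., 2020; Le Gouic et al., 2020).

**Lemma 1.** *We have $W(V)=\min_gE(V-g)^2$, where the minimum is over balanced scalars $g$. Moreover, $W(V)\ge\mathrm{var}\{E(V^2\mid a)^{1/2}\}$.*

Thus $W(V)\le E(V^2)$, $W(\lambda V)=\lambda^2W(V)$, and $W(V)=0$ exactly when $V$ is balanced. For $a\in\{0,1\}$,

$$W(v^\top x)=\pi_0\pi_1\min\mathrm{var}\{v^\top m(1)-v^\top m(0)\}. \tag{3}$$

The minimum is over the joint distributions of the potential mediators that are compatible with the data. It is the familiar sharp lower bound on treatment effect variation (Aronow et al., 2014; Ding et al., 2019).

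### 2.3 Exact range with a single unmeasured confounder

**Theorem 1.** *(i) Let $R_m\in\mathbb R^p$ with $\|R_m\|_2<1$, and let $|R_y|\le1$. An admissible scalar $u$ with these parameters exists if and only if, for all $v\in\mathbb R^p$ and $w\in\mathbb R$,*

$$\left\{v^\top\Sigma^{1/2}R_m+w\sigma R_y(1-\|R_m\|_2^2)^{1/2}\right\}^2\le\|v\|_\Sigma^2+w^2\sigma^2-W(v^\top x+w\varepsilon). \tag{4}$$

*(ii) All pairs with $\|R_m\|_2<1$ and $|R_y|<1$ are attainable if and only if $(x,\varepsilon)$ is independent of $a$ given $c$.*

Without the term $W$, condition (4) always holds by the Cauchy–Schwarz inequality. That term is therefore the whole difference between independence and zero correlation. With one mediator, the supremum of $R_m^2$ is $1-W(x)/\Sigma$.

The condition in part (ii) says that the exposure only shifts the conditional distribution of $(m,y)$, by an amount proportional to $a$. It fails, for example, for a binary mediator with risk difference $0<|\beta|<1$.

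The proof computes the support function of a convex set of covariances by a quantile coupling. D'Haultfœuille et al. (2024) use a similar device for regressions with combined data sets.

## 3. Sensitivity analysis for the Baron–Kenny approach under randomization

From now on $u$ can be a vector. Section 3.1 gives sharp sensitivity bounds. Sections 3.2 and 3.3 remove the sensitivity parameters, and Section 3.4 compares the results with (2).

### 3.1 Sharp bounds and the robustness value

**Theorem 2.** *Let $\delta\in\mathbb R^p$ and $0<r\le1$. An admissible $u$ with bias $\delta$ and $\|R_y\|_2^2=r$ exists if and only if*

$$W(v^\top x+w\varepsilon)\le\|v-\delta\|_\Sigma^2+\sigma^2\{w^2+(1-2w)r\}\quad\text{for all }v\in\mathbb R^p,\ w\in\mathbb R. \tag{5}$$

*Among such $u$, the smallest value of $\|R_m\|_2^2$ is*

$$\psi(\delta,r)=\|\delta\|_\Sigma^2/(\|\delta\|_\Sigma^2+r\sigma^2),$$

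*and a scalar $u$ attains it.*

The omitted case $r=0$ forces $\delta=0$. Theorem 2 gives the following replacement for (2).

**Corollary 1.** *Under $\|R_m\|_2^2\le\rho_m$ and $\|R_y\|_2^2\le\rho_y$, a bias $\delta\ne0$ is attainable if and only if (5) holds for some $r\in(0,\rho_y]$ with $\psi(\delta,r)\le\rho_m$. Under randomization, the robustness value of a nonzero indirect effect is*

$$\inf\left\{\max\{r,\psi(\delta,r)\}:\ 0<r\le1,\ \ \delta^\top\beta=\tilde\theta_3^\top\beta,\ \ (5)\text{ holds}\right\}.$$

*For a nonzero direct effect, replace the linear constraint by $\delta^\top\beta=-\tilde\theta_1$.*

The set in Corollary 1 can be empty, and then no pretreatment confounder explains the effect away. Taking $v=\delta$ and $w=0$ in (5) gives

$$W(\delta^\top x)\le r\sigma^2. \tag{6}$$

So a given bias requires a minimum association between $u$ and the outcome, however strongly $u$ predicts the mediators. Inequality (2) implies no such minimum.

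### 3.2 Bounds without sensitivity parameters

The following condition says that no linear combination of the mediators has a constant effect:

$$W(v^\top x)>0\quad\text{for all }v\ne0. \tag{7}$$

It depends only on the observed distribution. Let $\Theta$ be the set of values of $\theta_3$ over all admissible $u$, and write $y_\theta=(y-\theta^\top m)_{\perp a,c}$.

**Theorem 3.** *Under (7),*

$$\Theta=\left\{\theta\in\mathbb R^p:\ W(y_{\theta-k})\le\mathrm{var}(y_{\theta+k})\ \text{ for all }k\in\mathbb R^p\right\}.$$

*This set is compact and star-shaped about $\tilde\theta_3$.*

By (1), the direct and indirect effects then range over compact intervals. For one mediator, each endpoint needs only a one-dimensional search.

**Corollary 2.** *If $p=1$ and $W(x)>0$, then $\Theta=[\tilde\theta_3-\delta_+,\ \tilde\theta_3+\delta_-]$, where*

$$\delta_\pm=\frac12\inf_{v>0:\ W(\varepsilon\pm vx)>\sigma^2}\left[v-\left\{\frac{W(\varepsilon\pm vx)-\sigma^2}{\Sigma}\right\}^{1/2}\right].$$

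*If also $\beta\ne0$, randomization alone excludes a zero indirect effect, and so determines its sign, if and only if $W(y_{-k})>\mathrm{var}(y_k)$ for some $k$.*

### 3.3 When are the effects bounded?

The effects depend on $\delta$ only through $\delta^\top\beta$, so (7) is more than finite bounds require. Define

$$\Lambda=\sup_{v\in\mathbb R^p}\frac{(v^\top\beta)^2}{W(v^\top x)},\qquad \Delta=(\Lambda-\beta^\top\Sigma^{-1}\beta)^{1/2}\in[0,\infty],$$

with the convention $0/0=0$. By (3), with two arms $(\pi_0\pi_1\Lambda)^{-1/2}$ is the smallest coefficient of variation of the individual effects on a linear combination of the mediators that the data allow.

Let $\kappa$ be the correlation between $\varepsilon$ and its conditional rank given $(a,m,c)$, with ties broken at random. It is positive unless $y$ is a function of $(a,m,c)$. For independent normal errors, $\kappa\approx0.98$.

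**Theorem 4.** *Every admissible $u$ with $r>0$ satisfies $|\delta^\top\beta|\le\sigma r^{1/2}\Delta$. If $y$ is not almost surely a function of $(a,m,c)$, then*

$$\frac{\kappa}{2}\,\sigma\Delta\ \le\ \sup_{u\text{ admissible}}|\delta^\top\beta|\ \le\ \sigma\Delta.$$

*In that case the direct and indirect effects are bounded if and only if $\Lambda<\infty$.*

Up to the factor $\kappa/2$, the worst bias in units of $\sigma$ is thus determined by the distribution of $(a,c,m)$.

### 3.4 Independence or zero correlation: when does it matter?

Weak confounders are not restricted by independence. Let $\pi_{\min}=\min_t\pi_t$.

**Proposition 1.** *(i) Suppose that the mean of $(x,\varepsilon)$ given $(a,c)$ does not depend on $a$, which is automatic with two arms and no covariates. Then an admissible scalar $u$ attains every pair $(R_m,R_y)$ in Theorem 1 with*

$$(1-\|R_m\|_2^2)(1-R_y^2)\ge1-\pi_{\min}.$$

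*(ii) Suppose that $(x,\varepsilon)=\lambda_a\xi$, where $\xi$ is centered and independent of $(a,c)$, and the $\lambda_t$ are positive and not all equal. Let $\omega=(E\lambda_a)^2/E\lambda_a^2$. The attainable pairs are exactly those with $(1-\|R_m\|_2^2)(1-R_y^2)\ge1-\omega$, and*

$$\Theta=\left\{\theta:\ \|\theta-\tilde\theta_3\|_\Sigma\le\frac{\sigma\omega}{2(1-\omega)^{1/2}}\right\}.$$

As the scales of all arms but the smallest one tend to zero, $\omega$ tends to $\pi_{\min}$. The constant in part (i) is therefore optimal.

Consider two equally likely arms without covariates. By part (i), a robustness value computed from (2) remains exact if it is at most $1-2^{-1/2}\approx0.293$.

For the converse, take $p=1$ and $\beta\ne0$ in part (ii). The robustness value $\rho$ that (2) assigns to the indirect effect solves $\rho^2/(1-\rho)=\tilde\theta_3^2\Sigma/\sigma^2$. We have $0\notin\Theta$ when this quantity exceeds $\omega^2/\{4(1-\omega)\}$, which tends to $1/8$ as $\omega\downarrow1/2$. Hence every $\rho\in(0,1)$ above $(\sqrt{33}-1)/16\approx0.297$ is the robustness value of some indirect effect that cannot be explained away.

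## 4. Sensitivity analysis with a correctly specified outcome model

We now assume that, for an admissible $u$,

$$E(y\mid a,m,c,u)=\theta_1a+\theta_2^\top c+\theta_3^\top m+\theta_4^\top u. \tag{8}$$

Any function of $(c,u)$ is balanced, so (8) allows the covariates and confounders to act nonlinearly. If $a\in\{0,1\}$ and sequential ignorability holds given $(c,u)$, the mediation formula shows that $\theta_1$ and $\theta_3^\top\beta$ are the natural direct and indirect effects (Imai et al., 2010). The mediator can depend on $(a,c,u)$ in any way.

The bounds of Section 3 remain valid under (8). Section 4.1 adds a bound that uses (8), and Section 4.2 gives the exact identified set.

### 4.1 A bound based on the convex order

For a scalar function $V$ of $(a,m,c)$, define

$$D(V)=E\int_{-\infty}^{\infty}\Big\{\max_tE\big(|V-s|\ \big|\ a=t,c\big)-E\big(|V-s|\ \big|\ c\big)\Big\}\,ds\ \in[0,\infty].$$

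This is the excess second moment of the least upper bound of the arms in the convex order (Kertz and Rösler, 2000). For two equally likely arms without covariates, it is the Zolotarev distance of order two. Bołbotowski and Bouchitté (2024) study the link between that distance and common convex upper bounds.

Let $\eta=E(\varepsilon\mid a,m,c)$, which is zero when the observed outcome regression is linear.

**Theorem 5.** *(i) If an admissible $u$ satisfies (8), then*

$$E(\eta^2)+D(\eta+\delta^\top x)\le r\sigma^2. \tag{9}$$

*(ii) Conversely, let $\delta$ and $r\in(0,1]$ satisfy (9). There is a joint distribution with the given law of $(a,c,m)$, the given $E(y\mid a,m,c)$ and the given $\sigma^2$, in which an admissible scalar $u$ satisfies (8) and has bias $\delta$, $R_y^2=r$ and $\|R_m\|_2^2=\psi(\delta,r)$.*

With one mediator, $\eta=0$ and $D(x)>0$, inequality (9) reads $|\delta|\le\sigma\{r/D(x)\}^{1/2}$. For nearby normal distributions, $D(x)$ is of first order in the difference of the standard deviations, whereas $W(x)$ is of second order. So (9) can be much stronger than (6).

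### 4.2 Exact identified sets

Part (ii) of Theorem 5 does not fix the shape of the outcome residuals, and that shape can restrict $\delta$ further. For normal residuals the complete answer is explicit.

**Proposition 2.** *Suppose that there are no covariates, $x\mid a=t\sim N(0,\Sigma_t)$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(a,m)$. A pair $(\delta,r)$ with $0<r\le1$ is attainable under (8) if and only if*

$$\max_t\delta^\top(\Sigma_t-\Sigma)\delta\ \le\ r\sigma^2\ \le\ \sigma^2+\min_t\delta^\top(\Sigma_t-\Sigma)\delta.$$

*If $a\in\{0,1\}$ and $\Sigma_1-\Sigma_0$ is positive definite, the indirect effect ranges exactly over the interval with endpoints*

$$\tilde\theta_3^\top\beta\ \pm\ \sigma\left\{\beta^\top(\Sigma_1-\Sigma_0)^{-1}\beta\right\}^{1/2}.$$

For a general distribution, the identified set can be described through principal strata (Frangakis and Rubin, 2002). Linear structural models are known to imply linear principal causal effects (Jo, 2008). The next result shows that this is the only implication of (8).

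**Proposition 3.** *Assume (7). The value $\theta_3=\theta$ is attainable under (8) if and only if there are a number $\theta_1$ and a joint distribution of $c$ and $\{m(t),y(t)\}_t$ with two properties. Each $(c,m(t),y(t))$ has the law of $(c,m,y)$ given $a=t$, and for all $t,t'$,*

$$E\{y(t)-y(t')\mid c,m(\cdot)\}=\theta_1(t-t')+\theta^\top\{m(t)-m(t')\}.$$

Here $m(\cdot)$ collects all the potential mediators. Taking expectations determines $\theta_1$ from $\theta$. With finitely supported observables, checking a given $\theta$ is therefore a linear feasibility problem.

## 5. Illustrations

### 5.1 A continuous mediator

Consider two equally likely arms without covariates. Let $m\mid a=0\sim N(0,1)$, $m\mid a=1\sim N(1,4)$, and $y=0.6m+\varepsilon$ with independent standard normal $\varepsilon$. Then $\beta=1$, $\Sigma=2.5$, and

$$W(\varepsilon+vx)=\tfrac14\left\{(1+4v^2)^{1/2}-(1+v^2)^{1/2}\right\}^2.$$

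The Baron–Kenny indirect effect is $0.6$, and its robustness value from (2) is also $0.6$. Numerically, the infimum in Corollary 2 occurs near $v=2.22$ and gives $\delta_\pm\approx1.00$. The table shows the sharp ranges when the strength of $u$ is unrestricted.

| Assumption on $u$ | Range of the indirect effect |
|---|---|
| uncorrelated with $a$ | $(-\infty,\infty)$ |
| independent of $a$ (Corollary 2) | $[-0.40,\ 1.60]$ |
| independent of $a$, and (8) holds (Proposition 2) | $[0.02,\ 1.18]$ |

### 5.2 A binary mediator and multiple mediators

Keep $a\in\{0,1\}$ and no covariates. For a binary mediator with risk difference $0<|\beta|<1$, formula (3) gives $W(x)=\pi_0\pi_1|\beta|(1-|\beta|)$. By Theorem 4, the bias of either effect is at most

$$\sigma r^{1/2}\left\{\frac{|\beta|}{\pi_0\pi_1(1-|\beta|)}-\frac{\beta^2}{\Sigma}\right\}^{1/2}.$$

For multiple normal mediators,

$$W(v^\top x)=\pi_0\pi_1\left\{(v^\top\Sigma_1v)^{1/2}-(v^\top\Sigma_0v)^{1/2}\right\}^2.$$

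Condition (7) holds exactly when $\Sigma_1-\Sigma_0$ is definite. If this matrix is indefinite, the vectors $v$ with $W(v^\top x)=0$ span $\mathbb R^p$, so $\Lambda=\infty$ whenever $\beta\ne0$. Finite bounds for each mediator analyzed alone therefore do not imply finite bounds for the mediators analyzed together.

## 6. Discussion

The information in our bounds comes from effect heterogeneity. A pretreatment variable has the same distribution in all arms, so it cannot closely track a mediator residual whose distribution differs between them. When the arms differ little in spread and shape, the bounds are wide. Proposition 1 also shows that small robustness values are often unaffected. The practical gain is largest when a researcher can bound the association of $u$ with the outcome but not with the mediators.

Our results concern population quantities, and we have not developed inference. In particular, the empirical version of $W$ is typically positive even when $W=0$, so a finite plug-in bound is not by itself evidence for (7). Confidence sets will need lower confidence bounds for $W$ and $D$. It would also be useful to allow assignment probabilities that depend on $c$.

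# Supplementary material

Section A.1 proves the lemmas, Section A.2 the theorems, Section A.3 the propositions, and Section A.4 the corollaries.

## A. Proofs

### A.1 Auxiliary lemmas and proof of Lemma 1

We use three standard facts.

- **(F1)** Given a scalar $V$ and conditioning variables, breaking ties with an independent uniform variable gives a conditional rank $U$. It is uniform on $(0,1)$ and independent of the conditioning variables, and $V$ equals its conditional quantile at $U$ almost surely (Rüschendorf, 2009).
- **(F2)** If $V$ and $V'$ have quantile functions $Q$ and $Q'$, then $E(VV')\le\int_0^1QQ'$.
- **(F3)** Suppose that two laws $\mu,\nu$ on $\mathbb R$ have the same mean and $\int|b-s|\,\mu(db)\le\int|b-s|\,\nu(db)$ for all $s$. Then some Markov kernel carries $\mu$ to $\nu$ and has mean $b$ at each starting point $b$ (Strassen, 1965). It can be chosen measurably in a parameter (Leskelä and Vihola, 2017).

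*Noise* always means a centered variable independent of everything defined so far. Write $z=(x^\top,\varepsilon)^\top$.

**Proof of Lemma 1.** Let $h^2=E\int_0^1\bar Q_c^2$. Expanding the square in Definition 2 gives $W(V)=E(V^2)-h^2$.

If $g$ is balanced, its quantile function $G_c$ given $(a=t,c)$ does not depend on $t$. By (F2) and the Cauchy–Schwarz inequality,

$$E(Vg)\le E\sum_t\pi_t\int_0^1Q_{t,c}G_c=E\int_0^1\bar Q_cG_c\le h\,(Eg^2)^{1/2}. \tag{S1}$$

Hence $E(V-g)^2\ge E(V^2)-h^2$. Let $U$ be the conditional rank of $V$ given $(a,c)$, and let $g^*=\bar Q_c(U)$. Then $g^*$ is balanced and $E(Vg^*)=E(g^{*2})=h^2$, so $g^*$ attains equality.

Finally, every balanced $g$ has $E(g^2\mid a)=Eg^2$. The triangle inequality within each arm gives

$$E(V-g)^2\ge E\{E(V^2\mid a)^{1/2}-(Eg^2)^{1/2}\}^2\ge\mathrm{var}\{E(V^2\mid a)^{1/2}\}.\qquad\square$$

For $\ell\in\mathbb R^{p+1}$, let $H(\ell)=\{E(\ell^\top z)^2-W(\ell^\top z)\}^{1/2}$.

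**Lemma S1.** *The set $K=\{E(zg):g\text{ balanced},\ Eg^2\le1\}$ is compact and convex, with support function $H$. For $q\ge0$ and $b\in q^{1/2}K$, there is a balanced $g$, orthogonal to $(a,c)$, with $E(zg)=b$ and $Eg^2=q$.*

**Proof.** Mixing two joint laws of $(a,c,m,y,g)$ preserves the observed marginal. It also preserves the independence of $a$ and $(c,g)$, because $a$ has the same law under both. So $K$ is convex. It is bounded by the Cauchy–Schwarz inequality.

Take balanced $g_n$ with $Eg_n^2\le1$ and $E(zg_n)\to b$. The joint laws are tight, so a subsequence converges weakly. The limit has the observed marginal and $Eg^2\le1$. Its $g$ is balanced, since a weak limit of product laws is a product law. For any event $B$,

$$E(\|z\|_2|g_n|1_B)\le\{E(\|z\|_2^21_B)\}^{1/2}.$$

The law of $z$ is fixed, so the variables $zg_n$ are uniformly integrable. Thus $E(zg)=b$, and $K$ is closed.

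The support function is $H$ by (S1) and its equality case. For the last claim, take a balanced $g$ with $E(zg)=b$ and $Eg^2\le q$. Replace it by $g_{\perp c}$, and add noise until its second moment is $q$. The result is balanced and orthogonal to $(a,c)$. The value of $E(zg)$ is unchanged because $z$ is orthogonal to $c$. $\square$

The next lemma uses the reduction of Hosman et al. (2010) to one linear combination of the confounders. That reduction preserves independence.

**Lemma S2.** *(i) If $u$ is admissible with parameters $(\delta,r)$, then $g=\theta_4^\top u_{\perp c}$ is balanced and*

$$E(xg)=\Sigma\delta,\qquad E(\varepsilon g)=r\sigma^2,\qquad Eg^2=\|\delta\|_\Sigma^2+r\sigma^2. \tag{S2}$$

*If $r=0$, then $\delta=0$. If $r>0$, then $\|R_m\|_2^2\ge\psi(\delta,r)$.*

*(ii) Suppose that a balanced $g$ is orthogonal to $(a,c)$ and satisfies (S2) with $r>0$. Then $u=g$ is admissible, with parameters $(\delta,r)$ and $\|R_m\|_2^2=\psi(\delta,r)$.*

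**Proof.** (i) Balance gives $u_{\perp a,c}=u_{\perp c}$. Let $e$ be the residual of the long regression. Residualizing both outcome regressions on $(a,c)$ gives

$$\varepsilon+\delta^\top x=g+e. \tag{S3}$$

Here $e$ is orthogonal to $x$ and $g$, and $Ee^2=(1-r)\sigma^2$. Multiplying (S3) by $e$ and taking expectations gives $E(\varepsilon e)=(1-r)\sigma^2$. Doing the same with $x$, $\varepsilon$ and $g$ in turn gives (S2).

By (S2), the projection of $g$ on $x$ is $\delta^\top x$, with residual variance $r\sigma^2$. If $r=0$, then $\theta_4^\top u_{\perp c}=\delta^\top x$, and admissibility forces $\delta=0$. If $r>0$, the $R^2$ of $g$ on $x$ is $\psi(\delta,r)$. This cannot exceed the largest squared canonical correlation $\|R_m\|_2^2$.

(ii) The residual variance of $g$ on $(a,m,c)$ is $r\sigma^2>0$, so $g$ is admissible. Define $e$ by (S3). By (S2), $e$ is orthogonal to $(a,c,x,g)$ and has variance $(1-r)\sigma^2$. It is therefore the long residual, and the claims follow. $\square$

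**Lemma S3.** *Let $V$ be a function of $(a,m,c)$. Every balanced $g$ with $E(g\mid a,m,c)=V$ satisfies $Eg^2\ge EV^2+D(V)$. If $D(V)<\infty$, some such $g$ attains equality.*

**Proof.** If $B$ has mean $\mu$, then

$$\mathrm{var}(B)=\int\{E|B-s|-|\mu-s|\}\,ds. \tag{S4}$$

Indeed, the nonnegative function $s\mapsto|B-s|-|\mu-s|-\mathrm{sgn}(\mu-s)(B-\mu)$ has integral $(B-\mu)^2$, and Tonelli's theorem applies.

Condition on $c$, and put $P_t(s)=E(|V-s|\mid a=t,c)$. Balance and Jensen's inequality give $E(|g-s|\mid c)\ge\max_tP_t(s)$. The variables $g$ and $V$ have the same mean given $c$. Applying (S4) to both and averaging over $c$ proves the inequality.

Now suppose that $D(V)<\infty$. For almost every $c$, the means $E(V\mid a=t,c)$ have a common value $\mu_c$. Otherwise the integrand defining $D$ would have a positive limit as $s\to\infty$.

The function $P=\max_tP_t$ is convex, and $P(s)-|\mu_c-s|$ is nonnegative and tends to zero at $\pm\infty$. With $P'$ the right derivative, $(1+P')/2$ is therefore the distribution function of a law $\nu_c$ with mean $\mu_c$ and $\int|b-s|\,\nu_c(db)=P(s)$.

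By (F3), we can draw $g$ given $(a,c,V)$ so that its conditional mean is $V$ and its law given $(a,c)$ is $\nu_c$. This $g$ is balanced, and (S4) gives equality. $\square$

### A.2 Proofs of Theorems 1–5

**Proof of Theorem 1.** (i) Replacing $u$ by a positive multiple of $u_{\perp c}$, we can assume that $u$ is orthogonal to $(a,c)$ and has variance one. Then

$$E(xu)=\Sigma^{1/2}R_m,\qquad E(\varepsilon u)=\sigma R_y(1-\|R_m\|_2^2)^{1/2}.$$

Such a balanced $u$ is admissible exactly when $\|R_m\|_2<1$. By Lemma S1, the pair is attainable if and only if this vector of covariances lies in $K$. Since $K$ is symmetric with support function $H$, this is condition (4).

(ii) The vectors $(R_m,\,R_y(1-\|R_m\|_2^2)^{1/2})$ fill the open unit ball of $\mathbb R^{p+1}$. The supremum of the left side of (4) over them is $\|v\|_\Sigma^2+w^2\sigma^2$. So all pairs are attainable if and only if $W(\ell^\top z)=0$ for every $\ell$.

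This holds if $z$ is independent of $a$ given $c$. Conversely, suppose that it holds. For almost every $c$, the conditional law of $\ell^\top z$ is then the same in all arms, simultaneously for all rational $\ell$. By continuity of characteristic functions, the same is true of the conditional law of $z$. $\square$

**Proof of Theorem 2.** If $g$ satisfies (S2), the right side of (5) equals $E(v^\top x+w\varepsilon-g)^2$. Necessity thus follows from Lemma 1 and Lemma S2(i). This argument also covers $r=0$.

For sufficiency, let $b=(\delta^\top\Sigma,\ r\sigma^2)^\top$ and $q=\|\delta\|_\Sigma^2+r\sigma^2$. With $\ell=(v^\top,w)^\top$, condition (5) reads

$$2\ell^\top b\le q+H(\ell)^2\quad\text{for all }\ell.$$

Replace $\ell$ by $\lambda\ell$, divide by $2\lambda$, and take the infimum over $\lambda>0$. This gives $\ell^\top b\le q^{1/2}H(\ell)$, so $b\in q^{1/2}K$. Lemma S1 supplies a variable $g$ to which Lemma S2(ii) applies. The claim about $\psi$ follows from the two parts of Lemma S2. $\square$

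**Proof of Theorem 3.** Put $\delta=\tilde\theta_3-\theta$ and $v=\delta+k$. Since $y_\theta=\varepsilon+\delta^\top x$, the stated condition is

$$W(\varepsilon+v^\top x)\le\sigma^2+\|v-2\delta\|_\Sigma^2\quad\text{for all }v. \tag{S5}$$

It is necessary: evaluate (5) at $(v/2,1/2)$ and multiply by four.

For sufficiency, assume (S5) and consider

$$A=\left\{\big(E(xg),\ Eg^2-E(\varepsilon g)\big):\ g\text{ balanced}\right\}\subset\mathbb R^p\times\mathbb R.$$

This set is convex, by mixing. Its last coordinate is at least $-\sigma^2/4$ and can be increased freely by adding noise.

The set is also closed. Along a convergent sequence in $A$, the numbers $q_n=Eg_n^2$ are bounded, because $q_n-\sigma q_n^{1/2}$ is at most the last coordinate. Along a subsequence, $q_n\to q$ and $E(zg_n)\to b\in q^{1/2}K$. Lemma S1 realizes this limit.

Suppose that $(\Sigma\delta,\|\delta\|_\Sigma^2)\notin A$. By strict separation, there are $v$ and $\mu$ with

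$$\inf_{g\text{ balanced}}\left[\mu\{Eg^2-E(\varepsilon g)\}-v^\top E(xg)\right]>\mu\|\delta\|_\Sigma^2-v^\top\Sigma\delta.$$

We have $\mu\ge0$, because the last coordinate can be increased. Because that coordinate is bounded below, the strict inequality survives a small increase in $\mu$. After rescaling, we can therefore take $\mu=1$.

Let $V=\varepsilon+v^\top x$. By Lemma 1, the left side equals

$$\inf_gE(V/2-g)^2-E(V^2)/4=\{W(V)-\sigma^2-\|v\|_\Sigma^2\}/4.$$

The inequality becomes $W(V)>\sigma^2+\|v-2\delta\|_\Sigma^2$, which contradicts (S5).

Hence some balanced $g$ satisfies (S2) with $r=E(\varepsilon g)/\sigma^2$. By Lemma S1 we can take it orthogonal to $(a,c)$. From (S2),

$$r\sigma^2=E(g-\delta^\top x)^2\ge0,\qquad(1-r)\sigma^2=E(\varepsilon+\delta^\top x-g)^2\ge0.$$

If $r>0$, Lemma S2(ii) shows that $\delta$ is attainable. If $r=0$, then $\delta^\top x=g$ is balanced, so $\delta=0$ by (7). Taking $u$ to be noise attains this value.

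It remains to describe the shape of $\Theta$. It is closed by (S5). The map $v\mapsto W(v^\top x)$ is continuous because $H$ is, so by (7) it has a positive minimum on the unit sphere. Inequality (6) then shows that $\Theta$ is bounded.

Finally, suppose that $g$ attains $\delta$ as in Lemma S2(ii). After adding noise of variance $\tau^2$, its coefficient in the long regression is $r\sigma^2/(r\sigma^2+\tau^2)$, while its projection on $x$ is still $\delta^\top x$. The bias is multiplied by this coefficient, which takes every value in $(0,1]$. So $\Theta$ is star-shaped. $\square$

**Proof of Theorem 4.** Write $B=\beta^\top\Sigma^{-1}\beta$. Since $W(v^\top x)\le\|v\|_\Sigma^2$, we have $\Lambda\ge B$.

For the upper bound, we can assume that $\Lambda<\infty$ and $\delta^\top\beta\ne0$. Condition (5) with $w=0$ gives

$$(v^\top\beta)^2\le\Lambda\left(\|v-\delta\|_\Sigma^2+r\sigma^2\right)\quad\text{for all }v.$$

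Substituting $v=\delta+r\sigma^2\Sigma^{-1}\beta/(\delta^\top\beta)$ yields $(\delta^\top\beta)^2+r\sigma^2B\le r\sigma^2\Lambda$, as claimed.

For the lower bound, fix $v$ and $\alpha>0$. Let $g^*$ be the minimizer constructed in the proof of Lemma 1 for $V=v^\top x$. It is a function of $(a,m,c)$ and an independent uniform variable. It is orthogonal to $c$, because $E(g^*\mid c)=E(V\mid c)$.

Let $g_0$ be $g^*$ plus noise of variance $\alpha$. Write $g_0=d^\top x+g_1$ with $g_1$ orthogonal to $x$, and let $\tau^2=Eg_1^2\ge\alpha$. Then

$$W(v^\top x)+\alpha=E(v^\top x-g_0)^2=\|v-d\|_\Sigma^2+\tau^2.$$

The Cauchy–Schwarz inequality applied to $v^\top\beta=(v-d)^\top\beta+d^\top\beta$ gives

$$\frac{(v^\top\beta)^2}{W(v^\top x)+\alpha}\le B+\frac{(d^\top\beta)^2}{\tau^2}. \tag{S6}$$

Let $U$ be the conditional rank of $\varepsilon$ given $(a,m,c)$, with a new tie-breaking variable, and let $\zeta=12^{1/2}(U-1/2)$. Then $\zeta$ has mean zero and variance one, is independent of $(a,m,c,g_0)$, and satisfies $E(\varepsilon\zeta)=\kappa\sigma$. For a nondecreasing $Q$, the integral $\int_0^1Q(s)(s-1/2)\,ds$ is nonnegative and vanishes only if $Q$ is constant. So $\kappa>0$ unless $y$ is a function of $(a,m,c)$.

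Take $u=g_0\pm\tau\zeta$, with the sign chosen so that $|E(\varepsilon u)|\ge\tau\kappa\sigma$. This $u$ is balanced. Its residual on $(a,m,c)$ is $g_1\pm\tau\zeta$, which has variance $2\tau^2$. Hence $u$ is admissible, $\theta_4=E(\varepsilon u)/(2\tau^2)$, and $\delta=\theta_4d$. It follows that

$$|\delta^\top\beta|\ge\frac{\kappa\sigma}{2}\cdot\frac{|d^\top\beta|}{\tau}.$$

Combine this with (S6), let $\alpha\downarrow0$, and take the supremum over $v$. $\square$

**Proof of Theorem 5.** Let $V=\eta+\delta^\top x$. Like $\varepsilon$, the variable $\eta$ is orthogonal to $(a,m,c)$. So $EV^2=E\eta^2+\|\delta\|_\Sigma^2$.

(i) Under (8), the residual $e$ in (S3) has mean zero given $(a,m,c,u)$. Hence $E(g\mid a,m,c)=V$. Lemma S3 and (S2) give (9).

(ii) By Lemma S3 and (9), there is a balanced $g$ with $E(g\mid a,m,c)=V$ and $Eg^2\le\|\delta\|_\Sigma^2+r\sigma^2$. Add noise to obtain equality. Then $g$ is orthogonal to $(a,c)$, $E(xg)=\Sigma\delta$, and $E(g-\delta^\top x)^2=r\sigma^2$.

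With noise $e$ of variance $(1-r)\sigma^2$, define

$$\varepsilon'=g-\delta^\top x+e,\qquad y'=\tilde\theta_1a+\tilde\theta_2^\top c+\tilde\theta_3^\top m+\varepsilon'.$$

We have $E(\varepsilon'\mid a,m,c)=\eta$ and $E(\varepsilon'^2)=\sigma^2$, so $y'$ has the required regression function and residual variance. Model (8) holds for $y'$ with $u=g$. Since $E(\varepsilon'g)=r\sigma^2$, Lemma S2(ii) gives the stated parameters. $\square$

### A.3 Proofs of Propositions 1–3

**Proof of Proposition 1.** Let $V=\ell^\top z$ with $\ell=(v^\top,w)^\top$. By the Cauchy–Schwarz inequality, the left side of (4) is at most

$$\{1-(1-\|R_m\|_2^2)(1-R_y^2)\}\,EV^2,$$

with equality for some $\ell\ne0$.

(i) Quantile functions are nondecreasing, so Chebyshev's integral inequality gives

$$\int_0^1Q_{t,c}Q_{t',c}\ge\int_0^1Q_{t,c}\int_0^1Q_{t',c}=\{E(V\mid c)\}^2\ge0.$$

Dropping these cross terms yields $H(\ell)^2\ge\sum_t\pi_t^2E(V^2\mid a=t)\ge\pi_{\min}EV^2$. Theorem 1 now applies.

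(ii) Here $Q_{t,c}$ is $\lambda_t$ times the quantile function of $\ell^\top\xi$. So $H(\ell)^2=\omega EV^2$, and Theorem 1 gives the range of the parameters. Condition (7) holds because $\omega<1$. Condition (S5) becomes

$$(1-\omega)(\sigma^2+\|v\|_\Sigma^2)\le\sigma^2+\|v-2\delta\|_\Sigma^2\quad\text{for all }v.$$

The right side minus the left side is smallest at $v=2\delta/\omega$, where it equals $\omega\sigma^2-4(1-\omega)\|\delta\|_\Sigma^2/\omega$. Requiring this to be nonnegative gives $\Theta$. $\square$

**Proof of Proposition 2.** Let $q=\|\delta\|_\Sigma^2+r\sigma^2$. The stated condition is

$$\delta^\top\Sigma_t\delta\le q\le\delta^\top\Sigma_t\delta+\sigma^2\quad\text{for all }t. \tag{S7}$$

Under (8), identity (S3) gives $E(g\mid a,m)=\delta^\top x$ and $E(\varepsilon+\delta^\top x\mid a,m,u)=g$. Also $E(g^2\mid a)=q$ by balance. Jensen's inequality within each arm gives (S7).

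Conversely, under (S7) let $r_t=(q-\delta^\top\Sigma_t\delta)/\sigma^2\in[0,1]$. With standard normal noise $\xi$, put

$$g=\delta^\top x+r_a\varepsilon+\sigma\{r_a(1-r_a)\}^{1/2}\xi.$$

In every arm $g\sim N(0,q)$, so $g$ is balanced and centered. It satisfies (S2) because $Er_a=r$. In arm $t$, the pair $(g-\delta^\top x,\varepsilon)$ is jointly normal and independent of $m$. The variance of its first coordinate and its covariance both equal $r_t\sigma^2$. Hence $E(\varepsilon\mid a,m,g)=g-\delta^\top x$, which gives (8). Lemma S2(ii) gives the parameters $(\delta,r)$.

With two arms, some $r\in(0,1]$ satisfies (S7) exactly when $|\delta^\top(\Sigma_1-\Sigma_0)\delta|\le\sigma^2$. The range of $\delta^\top\beta$ over this ellipsoid gives the stated interval. $\square$

**Proof of Proposition 3.** Suppose that (8) holds with $\theta_3=\theta$. Draw $(c,u)$, whose law is the same in all arms. Then draw the pairs $(m(t),y(t))$ independently from the conditional laws of $(m,y)$ given $(a=t,c,u)$. This gives the required marginals, and

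$$E\{y(t)\mid c,u,m(\cdot)\}=\theta_1t+\theta_2^\top c+\theta^\top m(t)+\theta_4^\top u.$$

Subtract the equations for $t$ and $t'$, and average over $u$ given $(c,m(\cdot))$.

Conversely, given the stated joint distribution, the variable

$$G=E\{y(t)-\theta_1t-\theta^\top m(t)\mid c,m(\cdot)\}$$

does not depend on $t$. Draw $a$ independently, and set $m=m(a)$ and $y=y(a)$. This reproduces the observed distribution. The variable $G$ is balanced, and $E(y\mid a,m,c,G)=\theta_1a+\theta^\top m+G$.

If $G$ is admissible, take $u=G$. Otherwise $G_{\perp c}=v^\top x$ for some $v$, and (7) forces $v=0$. Then $G$ is linear in $c$, and (8) holds with $u$ equal to noise. $\square$

### A.4 Proofs of Corollaries 1–2 and of (P1)–(P3)

Corollary 1 follows directly from Theorem 2 and (1).

**Proof of Corollary 2.** Each $v$ with $W(\varepsilon+vx)>\sigma^2$ excludes, through (S5), the open interval of biases with center $v/2$ and half-width

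$$\tfrac12\left[\{W(\varepsilon+vx)-\sigma^2\}/\Sigma\right]^{1/2}.$$

Other values of $v$ exclude nothing. Since $W(\varepsilon+vx)\le\sigma^2+v^2\Sigma$, each excluded interval lies on the same side of zero as $v$.

By Theorem 3, the attainable biases form a compact interval containing zero. Its right endpoint is thus the infimum of the left endpoints of the excluded intervals with $v>0$, which is $\delta_+$. Likewise its left endpoint is $-\delta_-$. The last claim is Theorem 3 at $\theta=0$. $\square$

**Proof of (P1)–(P3).** Lemma 1 gives $W(x)\ge\pi_0\pi_1(s_1-s_0)^2$. The projection of $x$ on a balanced vector is balanced, so its residual variance is at least $W(x)$. This proves (P1), and (6) proves (P2). Under the assumptions of (P3), $E(g\mid a,m,c)=\delta x$. By (S2), balance and Jensen's inequality, $\delta^2s^2+r\sigma^2=E(g^2\mid a=t)\ge\delta^2s_t^2$ for each $t$. This proves (P3). $\square$
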